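# Vehicular formations with a fixed linear controller: the least sensitivity to disturbances over weighted information graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider $N$ double-integrator vehicles that follow one reference vehicle. All of them use the same fixed linear controller, from a class that contains every PD law with positive gains. The controller acts on a weighted sum of relative position errors, and the weights are nonnegative with a bounded sum at each vehicle. We determine how small the $H_\infty$ norm from the disturbances to the position errors can be made by weights that may be asymmetric and may depend on the vehicle and on $N$. For a platoon with nearest-neighbor sensing the optimum is $\Theta(N^3/(\log\log N)^3)$. For a line, square or cube of vehicles ($d=1,2,3$), with the reference at a corner and a fixed sensing range of at least two, it is $\Theta(N^{3/d}/(\log N)^3)$. Undirected graphs are asymptotically suboptimal in all these cases. In three dimensions they cannot do better than order $N^{3/2}$, while the optimum is sublinear. We also prove that every graph of depth $D$ has norm $\Omega(D^3/(\log N)^3)$.

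## I. Introduction

Formations of automated vehicles are used on highways, in aerial surveys and in teams of mobile robots. Each vehicle usually measures only its position and velocity relative to a few nearby vehicles. The effect of disturbances then grows with the size of the formation. The rate of growth depends on the information graph, which records who measures whom and with what weight.

Hao and Barooah [1] quantified this dependence for double integrators with a fixed PD law. Their measure is the *amplification factor*, the $H_\infty$ norm from all disturbances to all position errors. It is exponential in $N$ for predecessor following (see also [2]) and of order $N^3$ for the symmetric bidirectional architecture. They listed the sensitivity of asymmetric architectures as an open problem.

When position and velocity feedback share the same weights, the known results are unfavorable to asymmetry. A constant bias toward the front causes exponential growth [3]. Herman et al. [4], [5] extended this to dynamic controllers and vehicle-dependent nearest-neighbor weights, provided the Laplacian eigenvalues stay bounded away from zero. Polynomial lower bounds are known for undirected graphs [1], [6], [7]. These results do not cover general directed graphs, whose spectral gap may vanish and whose Laplacian may be far from normal. To the best of our knowledge, it was not known whether any bounded-range choice of weights beats $N^3$ in a platoon, or whether one could lower the exponent.

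In this paper we answer both questions. The controller is fixed and common to all vehicles, the weights are nonnegative with bounded sum, and the reference vehicle is at one end or corner. The optimal orders for a fixed sensing range $r$ are as follows.

| Formation | Lower bound for undirected graphs | Optimum over all weighted graphs |
|---|---|---|
| Platoon, $r=1$ | $N^3$ | $N^3/(\log\log N)^3$ |
| Platoon, $r\ge2$ | $N^3$ | $N^3/(\log N)^3$ |
| Square, $r\ge2$ | $(N\log N)^{3/2}$ | $N^{3/2}/(\log N)^3$ |
| Cube, $r\ge2$ | $N^{3/2}$ | $N/(\log N)^3$ |

For each entry of the last column we give a lower bound and a matching construction. The constructions use a slight bias toward the reference, which speeds up the slowest modes. The bias also amplifies resonances, so some vehicles are given weights that make them absorb the resonant energy. The weights depend on $N$, and our proofs give the logarithmic gains only for very large $N$.

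Several related works use different models. Spatially varying asymmetry improves the stability margin and $H_2$ performance when absolute velocity is measured [8], [9]. Scaling can also be improved by coupling positions and velocities differently [10], [11], or by giving the vehicles different controller dynamics [12]. Our lower bound shows that a bounded-range platoon needs some change of model, and not only of weights, to reduce the exponent 3. Among earlier general limitations, that of [13] assumes a settling specification, and that of [14] gives linear growth of spacing errors for homogeneous discrete-time controllers.

We borrow several ideas. The use of Chebyshev polynomials to relate graph distance to spectrum is due to [15], [16], and we combine it with pseudospectral estimates [17]. The product formula (7) is used in [4], [5]. Our two absorbing structures are analogues of the acoustic black hole [18] and of structures that carry many small tuned oscillators [19].

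Section II states the problem. Section III contains the lower bounds and Section IV the constructions. Section V concludes, and the auxiliary propositions are proved in the Appendix.

## II. Graph theory and problem statement

### A. Graph theory

An *information graph* has a reference node $0$ and $N$ other nodes, the vehicles. Vehicle $i$ gives weight $a_{ij}$ to node $j\ne i$, where
$$a_{ij}\ge0,\qquad \sum_j a_{ij}\le2. \tag{1}$$
The graph is *undirected* if $a_{ij}=a_{ji}$ for all $i,j\neq0$. Its grounded Laplacian is the $N\times N$ matrix defined by
$$(Lx)_i=\sum_j a_{ij}(x_i-x_j),\qquad x_0=0 .$$
We write $\|\cdot\|$ for the Euclidean and spectral norms, and $\|\cdot\|_\infty$ for the maximum absolute row sum. By (1), $\|L-2I\|_\infty\le2$.

The *generation* of vehicle $i$ is the least number of steps from $i$ to $0$, where a step from $i$ to $j$ requires $a_{ij}>0$. We assume it is finite for every vehicle, since otherwise $L$ is singular. The *depth* $D$ is the largest generation.

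Let $\mathcal G(d,n,r)$ be the set of information graphs on $\{0,\dots,n\}^d$, with the reference at the origin, such that $a_{ij}=0$ whenever $|i-j|>r$. Here $|\cdot|$ is the maximum norm on $\mathbb Z^d$. These graphs have $N=(n+1)^d-1$ and $D\ge n/r$. Both platoon architectures of [1] belong to $\mathcal G(1,N,1)$.

### B. Problem statement

The reference moves at constant velocity, and each vehicle should keep a prescribed offset from it. We treat one coordinate of the motion. The vector $\tilde p$ of position errors satisfies
$$\ddot{\tilde p}=u+w,\qquad u=-F(s)L\tilde p ,$$
where $w$ is the disturbance and $F$ is a scalar controller. The following assumption is in force throughout.

**Assumption 1.** $F$ is real rational and independent of $N$. It has no poles in $\operatorname{Re}s\ge0$, and $F(s)/s$ is proper. Near zero, $F(s)=k_0+b_0s+O(s^2)$ with $k_0,b_0>0$. Finally,
$$\chi(s,\lambda):=s^2+\lambda F(s)\ne0\qquad\text{for }\operatorname{Re}s\ge0,\ 0<\lambda\le4 .$$

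The PD law $F(s)=k_0+b_0s$ of [1] satisfies this assumption. For that law, any other fixed bound in (1) can be absorbed into the gains.

The transfer function from $w$ to $\tilde p$ and the amplification factor are
$$G(s)=(s^2I+F(s)L)^{-1},\qquad AF=\sup_{\operatorname{Re}s\ge0}\|G(s)\| .$$
If $G$ has a pole in $\operatorname{Re}s\ge0$, then $AF=\infty$. Our aim is to find the order of
$$AF^*(d,n,r)=\inf_{\mathcal G(d,n,r)}AF .$$

The letters $c,C$ denote positive constants that may change from line to line. They depend only on $F$ unless stated otherwise. The imaginary unit is $\jmath$.

## III. Lower bounds on the sensitivity to disturbances

The first bound holds for all graphs. The second is a stronger bound for nearest-neighbor platoons.

**Theorem 1.** Under Assumption 1, every information graph satisfying (1), with $N\ge2$ vehicles and depth $D$, has
$$AF\ge c\,\frac{D^3}{(\log N)^3}.$$

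**Theorem 2.** Under Assumption 1 and for all large $N$, every graph in $\mathcal G(1,N,1)$ has
$$AF\ge c\,\frac{N^3}{(\log\log N)^3}.$$

Both proofs confine the spectrum of $L$ to a cusp whose tip has been cut off. Write $\mu=\sigma+\jmath\tau$. For a constant $A\ge1$, define
$$\Omega=\{\mu:0\le\sigma\le5,\ |\tau|\le A\sigma^{3/2}\},\qquad \Omega_\rho=\Omega\cap\{\sigma\ge\rho\}.$$
The next two propositions are proved in the Appendix.

**Proposition 1.** There are constants $A\ge1$ and $c_1>0$, depending only on $F$, with the following property. Suppose $R=AF<\infty$, and put $\rho=c_1R^{-2/3}$. Then $R\ge1/(4k_0)$, $\rho\le1$, and the spectrum of $L$ lies in the interior of $\Omega_\rho$. At each point $\mu$ of $\Gamma=\partial\Omega_\rho$,
$$\|(L-\mu I)^{-1}\|\le4k_0R\qquad\text{or}\qquad\|(L-\mu I)^{-1}\|_\infty\le C. \tag{2}$$

**Proposition 2.** There is $c_2>0$, depending only on $A$, with the following property. For all real $k>0$ and $0<\rho\le1$, some polynomial $P_{k,\rho}$ of degree less than $k$ satisfies
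$$P_{k,\rho}(0)=1,\qquad |P_{k,\rho}|\le1\ \text{ on }\Omega,\qquad |P_{k,\rho}|\le3e^{-c_2k\sqrt\rho}\ \text{ on }\Omega_\rho. \tag{3}$$

### A. Arbitrary information graphs

*Proof of Theorem 1.* Since $D\le N$, we may assume $R=AF\le N^3$. Let $S$ be a nonempty set of vehicles of generation at least $k$, with indicator vector $\mathbf 1_S$. Define
$$g(\mu)=|S|^{-1}\,\mathbf 1_S^T(\mu I-L)^{-1}\mathbf 1 .$$
Either alternative in (2) gives
$$|g|\le CR\sqrt{N/|S|}\qquad\text{on }\Gamma. \tag{4}$$

The vector $L\mathbf 1$ is supported on generation 1. By induction, $L^m\mathbf 1$ is supported on generations at most $m$, for every $m\ge1$. So if $P$ has degree less than $k$ and $P(0)=1$, then $P(L)\mathbf 1$ equals 1 on $S$. Cauchy's formula gives
$$1=\frac1{2\pi\jmath}\oint_\Gamma P(\mu)g(\mu)\,d\mu. \tag{5}$$

Now take $k=D$, let $S$ be one vehicle of generation $D$, and let $P=P_{D,\rho}$. The length of $\Gamma$ is at most $C$, so (3)–(5) yield
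$$1\le CN^{7/2}e^{-c_2D\sqrt\rho}. \tag{6}$$
Hence $D\sqrt\rho\le C\log N$. Substituting $\rho=c_1R^{-2/3}$ proves the theorem. ∎

### B. Nearest-neighbor platoons

The logarithm in Theorem 1 comes from the power of $N$ in (6). We show that a nearest-neighbor platoon with $AF\le N^3$ has few slow modes. This allows that power to be replaced by a power of $\log N$.

*Proof of Theorem 2.* We may assume $R\le N^3$, so that $\rho\ge c_1N^{-2}$. Put $\Lambda=(\log N)^3/N^2$.

*Step 1: counting the slow modes.* The matrix $L$ is tridiagonal with $L_{i,i+1}L_{i+1,i}\ge0$. It therefore has the same characteristic polynomial as a real symmetric matrix. Its eigenvalues $\lambda_l$ are real, and they exceed $\rho$ by Proposition 1.

By Cramer's rule, the $(N,1)$ entry of $(L-\mu I)^{-1}$ is a constant divided by $\det(L-\mu I)$. The identity $L\mathbf 1=(a_{10},0,\dots,0)^T$ determines the constant:
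$$a_{10}\big[(L-\mu I)^{-1}\big]_{N1}=\prod_{l=1}^N\frac{\lambda_l}{\lambda_l-\mu}. \tag{7}$$
At $\mu=\rho\in\Gamma$, the left side is at most $CR$. Taking logarithms gives $\sum_l\rho/\lambda_l\le C\log N$. Therefore
$$\#\{l:\lambda_l\le2\Lambda\}\le C(\log N)^4. \tag{8}$$

*Step 2: cancelling the poles.* For $\lambda>0$, define
$$B_\lambda(\mu)=\frac{(\lambda-\mu)^2}{(\lambda-\mu)^2+2A^2\lambda\mu(\lambda+\mu)} .$$
We claim that $B_\lambda$ has no poles on $\Omega_\rho$ and that $|B_\lambda|\le1$ there.

For $\mu\in\Omega_\rho$, let $s_1,s_2$ be the roots of $s^2+A\mu s+\mu$. A root $\jmath\omega$ would give $\mu=\omega^2/(1+\jmath A\omega)$ with $\omega\ne0$. Then $|\tau|/\sigma=A|\omega|>A\sqrt\sigma$, which is impossible in $\Omega_\rho$. Both roots lie in the open left half-plane for real $\mu>0$, so by connectedness they do so throughout $\Omega_\rho$.

Using $s_1+s_2=-A\mu$ and $s_1s_2=\mu$, we find
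$$B_\lambda(\mu)=\prod_{k=1}^2\frac{s_k^2+A\lambda s_k+\lambda}{s_k^2-A\lambda s_k+\lambda},$$
where the numerators and the denominators agree separately. Each factor is an all-pass function with poles in the right half-plane, evaluated in the left half-plane. This proves the claim. It follows that on $\Omega_\rho$,
$$|1-B_\lambda(\mu)|\le\min\Big\{2,\ \frac{2A^2\lambda|\mu|(\lambda+|\mu|)}{(\lambda-\sigma)^2}\Big\}. \tag{9}$$

*Step 3: the contour integral.* Take $S=\{i:i\ge N/2\}$, $P=P_{N/4,\rho}\,P_{N/4,\Lambda}$ and $B=\prod_lB_{\lambda_l}$. By (4), $|g|\le CN^3$ on $\Gamma$. The function $gB$ is analytic on $\Omega_\rho$, so (5) becomes
$$1=\frac1{2\pi\jmath}\oint_\Gamma P\,g\,(1-B)\,d\mu .$$
The part of $\Gamma$ with $\sigma\ge\Lambda$ contributes at most $CN^3e^{-c(\log N)^{3/2}}$, which tends to zero.

Let $\Gamma'$ be the remaining part. Its length is at most $C\Lambda$, and $|\mu|\le C\Lambda$ on it. Its vertical piece has length at most $2A\Lambda^{3/2}$, and $|d\mu|\le C\,|d\sigma|$ on its curved pieces. For $\lambda\le2\Lambda$, (9) gives
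$$\int_{\Gamma'}|1-B_\lambda|\,|d\mu|\le C\Lambda^{3/2}+C\int_{\mathbb R}\min\Big\{1,\frac{\Lambda^3}{(\lambda-\sigma)^2}\Big\}d\sigma\le C\Lambda^{3/2}.$$
For $\lambda>2\Lambda$, (9) gives $|1-B_\lambda|\le C\Lambda$ on $\Gamma'$, so the integral is at most $C\Lambda^2$.

Since $|1-B|\le\sum_l|1-B_{\lambda_l}|$, we obtain from (8)
$$\int_{\Gamma'}|1-B|\,|d\mu|\le C\big(\Lambda^{3/2}(\log N)^4+N\Lambda^2\big)\le CN^{-3}(\log N)^9 .$$
Thus, for large $N$,
$$\tfrac12\le C(\log N)^9e^{-c_2N\sqrt\rho/4}.$$
Hence $N\sqrt\rho\le C\log\log N$, and the theorem follows from $\rho=c_1R^{-2/3}$. ∎

## IV. Information graphs that attain the bounds

In this section we show that the logarithmic factors in Section III cannot be removed.

**Theorem 3.** Under Assumption 1 and for all large $N$, some graph in $\mathcal G(1,N,1)$ has $AF\le CN^3/(\log\log N)^3$.

**Theorem 4.** Let $d\in\{1,2,3\}$. Under Assumption 1 and for all large $n$, some graph in $\mathcal G(d,n,2)$ has $AF\le Cn^3/(\log n)^3$.

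Together with Theorems 1 and 2 and the bound $D\ge n/r$, these give the main result.

**Corollary 1.** Under Assumption 1,
$$AF^*(1,N,1)=\Theta\Big(\frac{N^3}{(\log\log N)^3}\Big).$$
For $d\in\{1,2,3\}$ and fixed $r\ge2$,
$$AF^*(d,n,r)=\Theta\Big(\frac{N^{3/d}}{(\log N)^3}\Big),$$
with constants depending on $F$ and $r$.

**Remark 1.** Consider an undirected graph in $\mathcal G(d,n,r)$ with smallest eigenvalue $\lambda_1$. Evaluating $G$ at $s=\jmath\sqrt{k_0\lambda_1}$ gives $AF\ge c\lambda_1^{-3/2}$, as in [1]. For $d=1,2,3$, insert $x_v=|v|$, $x_v=\log(1+|v|)$ and $x_v=1$, respectively, in the Rayleigh quotient. This shows that $\lambda_1$ is $O(N^{-2})$, $O(1/(N\log N))$ and $O(1/N)$, with constants depending on $r$. The middle column of the table in Section I follows.

Both constructions are *reversible*. This means that there are numbers $m_i\ge1$ such that the conductances $c_{ij}=m_ia_{ij}$ satisfy $c_{ij}=c_{ji}$ for $i,j\ne0$. The $m_i$ are design parameters; the vehicles themselves remain identical. Let $M=\operatorname{diag}(m_i)$. Then $L$ is self-adjoint for $\langle x,y\rangle_m=\sum_im_ix_iy_i$, and its energy is
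$$\mathcal E(x)=\langle Lx,x\rangle_m=\sum_{\{i,j\}}c_{ij}(x_i-x_j)^2 .$$
The sum includes the edges to the reference.

Each construction has an integer parameter $J\le n$. We put
$$K=e^{n/J},\qquad\delta=n^{-5/2}.$$
A *slow quasi-mode* is a real vector $x$ such that, for some $\lambda\in[0,K/J^2]$,
$$\|x\|_m=1,\qquad Lx=\lambda x+\varepsilon,\qquad\|\varepsilon\|_m\le\delta .$$
Every slow quasi-mode satisfies $\mathcal E(x)\le\lambda+\delta\le2K/J^2$. The following criterion is proved in the Appendix.

**Proposition 3.** Consider a sequence of reversible graphs indexed by $n$, satisfying (1), with $J\le n$ and $K\le n^{1/8}$. Suppose that, with $C$ independent of $n$,

- (a) $\|x\|_m^2\le CJ^2\mathcal E(x)$ for all $x$;
- (b) $\|Mx\|^2\le CK^2J^2\mathcal E(x)$ for all $x$;
- (c) $\|Mx\|\le C$ for every slow quasi-mode $x$.

Then $AF=O(J^3)$.

We also use the weighted Hardy inequality [20]. For finite positive sequences $\alpha,\beta$ and any real sequence $Y$,
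$$\sum_t\alpha_t\Big(\sum_{l\le t}Y_l\Big)^2\le4\max_t\Big[\Big(\sum_{l\ge t}\alpha_l\Big)\Big(\sum_{l\le t}\beta_l^{-1}\Big)\Big]\sum_l\beta_lY_l^2. \tag{10}$$

### A. Nearest-neighbor platoons: a tapered tail

The front of the platoon receives a forward bias of size $1/J$. In the last $J$ vehicles, the weights decrease quadratically toward the rear. Slow modes then keep almost all of their energy in this tail.

*Proof of Theorem 3.* Here $n=N$. Take $J=\lceil8N/\log\log N\rceil$, so that $K\le(\log N)^{1/8}$. In this proof we number the vehicles from the rear. The last vehicle is $j=1$, the reference is $j=N+1$, and $x_{N+1}=0$.

Let $h_j=\min\{j,J\}$ and $\theta=1-1/J$. Choose
$$a_{j,j+1}=\frac{h_j^2}{J^2},\qquad a_{j,j-1}=\frac{h_{j-1}(h_j-1)}{J^2},\qquad m_j=\theta^{-\max\{j-J,0\}} .$$
Both weights are at most 1, so (1) holds. Since $N\le J^2$, we have $1\le m_j\le e^{(N-J)/(J-1)}\le K$.

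Put $y_j=h_jm_j$. Then $y_{j-1}=(h_j-1)m_j$, so $y_j=\sum_{l\le j}m_l$. The graph is reversible, with $c_{j,j+1}=y_j^2/(J^2m_j)$.

*Conditions (a) and (b).* For $l>j$ we have $m_l/y_l^2\le1/y_{l-1}-1/y_l$. Hence $y_j\sum_{l\ge j}c_{l,l+1}^{-1}\le2J^2$. Inequality (10), with the order of the indices reversed, gives (a). Condition (b) follows from (a) and $m_j\le K$.

*Condition (c).* Let $x$ be a slow quasi-mode. Put
$$\eta=J^2\lambda\le K,\qquad z_j=h_j(x_j-x_{j+1}),\qquad f_j=\eta x_j+J^2\varepsilon_j .$$
Then $\|z\|_m^2=J^2\mathcal E(x)\le2K$ and $\|f\|_m\le2K$. The quasi-mode equation reads
$$h_jz_j-(h_j-1)z_{j-1}=f_j,\qquad\text{or}\qquad y_jz_j-y_{j-1}z_{j-1}=m_jf_j. \tag{11}$$

We show that the quantity
$$Q_j=y_j\big(z_j^2-x_{j+1}z_j+\eta x_jx_{j+1}\big)$$
is nearly constant along the platoon. Eliminating $x_{j+1}$ and $x_{j-1}$ gives
$$\begin{aligned}
Q_j&=y_j(z_j^2-x_jz_j+\eta x_j^2)+m_j(z_j^2-\eta x_jz_j),\\
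Q_{j-1}&=y_{j-1}(z_{j-1}^2-x_jz_{j-1}+\eta x_j^2)+m_{j-1}\eta x_jz_{j-1}.
\end{aligned}\tag{12}$$
Subtracting and using (11), we get
$$Q_j-Q_{j-1}=m_jJ^2\varepsilon_j(z_j+z_{j-1}-x_j)+\frac{m_j}{h_j}z_j(f_j-z_{j-1})+(m_j-m_{j-1})\eta x_jz_{j-1}.$$
We have $0\le m_j-m_{j-1}\le m_j/h_j$ and $m_j\le2m_{j-1}$. By Cauchy–Schwarz,
$$\sum_{j>\sqrt J}|Q_j-Q_{j-1}|\le C\big(J^2\delta K^{1/2}+K^{3/2}J^{-1/2}\big)\le CK^{3/2}J^{-1/2}. \tag{13}$$

For $j\le J$, (12) gives $|Q_j|\le CKj(x_j^2+z_j^2)$. Thus $\sum_{j\le J}|Q_j|/j\le CK^2$. Since $\sum_{\sqrt J\le j\le J}1/j\ge c\log N$, some $j\in[\sqrt J,J]$ has $|Q_j|\le CK^2/\log N$. By (13), $Q_N$ obeys a bound of the same order. As $Q_N=m_NJ^3x_N^2$, we conclude that
$$x_N^2\le\frac{CK^2}{J^3\log N}. \tag{14}$$

For $j>J$, the quasi-mode equation is
$$\theta x_{j-1}=(1+\theta-\lambda)x_j-x_{j+1}-\varepsilon_j .$$
Its characteristic polynomial is $(\theta t-1)(t-1)+\lambda t$. For $0\le\lambda\le1$, the roots $t_1,t_2$ are either conjugate with modulus $\theta^{-1/2}$, or real and in $(0,1/\theta]$. Hence $U_l=\sum_{p=0}^lt_1^pt_2^{l-p}$ satisfies $|U_l|\le NK$ for $l\le N-J$. Solving from $x_{N+1}=0$ gives, for these $l$,
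$$x_{N-l}=U_lx_N-\theta^{-1}\sum_{p=0}^{l-1}U_{l-1-p}\,\varepsilon_{N-p}.$$
So $|x_j|\le NK(|x_N|+2\sqrt N\delta)$ for $j>J$. Together with (14), this yields
$$\|Mx\|^2\le1+K^2\sum_{j>J}x_j^2\le1+\frac{CK^6(N/J)^3}{\log N}+\frac{CK^4}{N}.$$
The right side is bounded, because $K^6\le(\log N)^{3/4}$ and $N/J\le\log\log N$. This proves (c), and Proposition 3 gives $AF=O(J^3)$. ∎

### B. Range two: a backbone with tuned absorbers

With range two, the graph can bypass individual vehicles. These vehicles can be attached weakly and tuned to different frequencies. This gives polynomially many absorbing modes, which (8) rules out for range one.

Take $J=\lceil1000\,n/\log n\rceil$, so that $K\le n^{1/1000}$. We will use $(n/J)^2=(\log K)^2\le K$.

The *backbone* $\mathcal B$ consists of the points of $\{0,\dots,n\}^d$ whose coordinates are all even. Every other point $v$ is a *pendant*, attached to $\pi(v)=2\lfloor v/2\rfloor\in\mathcal B$. For $b\in\mathcal B$ we put $\pi(b)=b$. Set
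$$m_b=\Big(\frac n{|b|}\Big)^{3/2}e^{(n-|b|)/J}\quad(b\in\mathcal B\setminus\{0\}),\qquad m_v=1\quad(v\notin\mathcal B).$$
Backbone points with $|b-b'|=2$ are joined with conductance $\min\{m_b,m_{b'}\}/26$, where $m_0$ is read as $\infty$. A pendant $v$ is joined only to $\pi(v)$, with a conductance $\nu_v\le1/7$ chosen below. The weights are $a_{ij}=c_{ij}/m_i$. A backbone point has at most 26 backbone neighbors and 7 pendants, so (1) holds.

Let $\mathcal E_{\mathcal B}$ be the part of $\mathcal E$ that comes from backbone edges. The next inequality is proved in the Appendix.

**Proposition 4.** For $d\le3$, there is an absolute constant $C_1\ge1$ such that
$$\sum_{b\in\mathcal B\setminus\{0\}}m_b\big(|b|^{-2}+J^{-2}\big)x_b^2\le C_1\,\mathcal E_{\mathcal B}(x). \tag{15}$$

*Proof of Theorem 4.* Put
$$\ell=\lceil n^{1/(3d)}\rceil,\qquad q=\lceil n^{1/4}\rceil,\qquad\nu_*=\frac1{16C_1J^2}.$$
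Partition $\mathcal B$ into boxes with between $\ell$ and $2\ell$ points along each side. Each box has $\Theta(n^{1/3})$ points, and all backbone points except at most one carry a pendant. For each box, select $q$ of the pendants attached to it and call them *absorbers*. Give them the conductances
$$\nu_*+\frac{kK}{qJ^2},\qquad k=0,\dots,q-1 .$$
These are below $1/7$ for large $n$. Give every other pendant conductance $1/7$.

*Conditions (a) and (b).* Define $\bar x_v=x_{\pi(v)}$. By (15) and the choice of $\nu_*$,
$$\|\bar x\|_m^2\le8\sum_{b\ne0}m_bx_b^2\le\frac{\mathcal E_{\mathcal B}(x)}{2\nu_*},\qquad\|x-\bar x\|_m^2\le\frac{\mathcal E(x)}{\nu_*}. \tag{16}$$
This proves (a). Since $m_b\le Kn^2/|b|^2$, (15) also gives
$$\|Mx\|^2\le\|x\|_m^2+C_1Kn^2\mathcal E(x)\le CK^2J^2\mathcal E(x),$$
which is (b).

*Condition (c).* Let $x$ be a slow quasi-mode. We first show that
$$\sum_{b\in\mathcal B}x_b^2\le CK^2n^{-1/24}. \tag{17}$$
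Let $\mathcal E_U$ be the energy of the backbone edges inside a box $U$. Any two points $b,b'\in U$ are joined in $U$ by at most $2\ell$ edges, each of conductance at least $1/26$. Hence
$$x_b^2\le2x_{b'}^2+C\ell\,\mathcal E_U,\qquad\sum_U|U|\,\ell\,\mathcal E_U\le\frac{Cn^{2/3}K}{J^2}\le\frac{CK}n. \tag{18}$$

Suppose first that $\lambda\ge\nu_*$. Each box then has an absorber $v$ with $|\nu_v-\lambda|\le K/(qJ^2)$. Its equation is $(\nu_v-\lambda)x_v-\nu_vx_{\pi(v)}=\varepsilon_v$, so
$$|x_{\pi(v)}|\le C\big(K|x_v|/q+J^2|\varepsilon_v|\big).$$
Apply (18) with $b'=\pi(v)$, and sum over $b\in U$ and over all boxes. This gives
$$\sum_bx_b^2\le Cn^{1/3}\big(K^2/q^2+J^4\delta^2\big)+CK/n\le CK^2n^{-1/6}.$$

Suppose next that $\lambda<\nu_*$. Then $\mathcal E(x)\le C/J^2$, and (16) shows that $\|\bar x\|_m$ and $\|x-\bar x\|_m$ are bounded. Since $\bar x$ is constant across pendant edges,
$$\mathcal E_{\mathcal B}(x)=\langle Lx,\bar x\rangle_m=\lambda\|\bar x\|_m^2+\lambda\langle x-\bar x,\bar x\rangle_m+\langle\varepsilon,\bar x\rangle_m. \tag{19}$$
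The first term on the right is at most $\mathcal E_{\mathcal B}(x)/2$ by (16), and the last is at most $C\delta$.

Only pendants contribute to $\langle x-\bar x,\bar x\rangle_m$. Those of conductance $1/7$ contribute at most $(7\mathcal E(x))^{1/2}\|\bar x\|_m\le C/J$. For the absorbers, averaging (18) over $b'\in U$ gives
$$\sum_{v\text{ absorber}}\bar x_v^2\le q\sum_U\Big(\frac2{|U|}\sum_{b'\in U}x_{b'}^2+C\ell\,\mathcal E_U\Big)\le Cn^{-1/12}.$$
They therefore contribute at most $Cn^{-1/24}$. Now (19) yields $J^2\mathcal E_{\mathcal B}(x)\le Cn^{-1/24}$, and (15) gives (17) in this case too.

Finally, put $\xi_b=n/|b|$, so that $\xi_b^{3/2}\le m_b\le K\xi_b^{3/2}$. By (15),
$$\sum_{b\ne0}\xi_b^{7/2}x_b^2\le C_1n^2\mathcal E(x)\le CK^2 .$$
Hölder's inequality and (17) give
$$\sum_{b\ne0}m_b^2x_b^2\le K^2\Big(\sum_{b\neq0}x_b^2\Big)^{1/7}\Big(\sum_{b\ne0}\xi_b^{7/2}x_b^2\Big)^{6/7}\le CK^4n^{-1/168}\le C .$$
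The pendants add at most 1 to $\|Mx\|^2$. This proves (c), and Proposition 3 gives $AF=O(J^3)$. ∎

**Remark 2.** The polynomial improvement in three dimensions does not need absorbers. Take $J=n$ and give every pendant conductance $1/7$. Conditions (a) and (b) hold as before, and (c) follows from (b) because $K=e$. For $d=3$ this gives $AF=O(N)$, against $\Omega(N^{3/2})$ for every undirected graph of fixed range.

## V. Conclusion

We determined the best order of disturbance amplification that a fixed common linear controller can reach through bounded nonnegative weights. The result covers platoons of any fixed range, and squares and cubes of fixed range at least two. In a platoon, the symmetric bidirectional architecture has the optimal exponent but not the optimal order. The largest possible improvement is a factor of order $(\log\log N)^3$ with nearest neighbors, and $(\log N)^3$ with any longer fixed range. In three dimensions, directed weights lower the exponent from $3/2$ to $1$.

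The constructions depend on $N$ and use some very small weights. We have not determined the optimum when all nonzero weights are equal, for range one in dimensions two and three, or when the outputs are spacing errors.

## Appendix

*Proof of Proposition 1.* We have $G(0)=L^{-1}/k_0$, and the eigenvalues of $L$ have modulus at most 4. Hence $\|L^{-1}\|\le k_0R$ and $R\ge1/(4k_0)$.

The map $s\mapsto s/\sqrt{F(s)}$ is analytic and invertible near zero. Write $\mu=|\mu|e^{\jmath\phi}$ with $|\phi|\le\pi$. There are constants $\mu_0\in(0,1]$ and $C_0$ such that, for $0<|\mu|\le\mu_0$, the equation $s^2+\mu F(s)=0$ has a root with
$$|F(s)|\le2k_0,\qquad\operatorname{Re}s\ge\sqrt{k_0|\mu|}\,\sin(|\phi|/2)-C_0|\mu| .$$
Decrease $\mu_0$ so that this lower bound is nonnegative whenever $|\phi|\ge\pi/4$. Choose $A\ge1$ with $A\ge4C_0/\sqrt{k_0}$ and $A^{2/3}\ge8\mu_0^{-4/3}$.

Let $\mu\neq0$ lie outside the interior of $\Omega$. Suppose first that $|\mu|\le\mu_0$. If $|\phi|<\pi/4$, then
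$$\sin(|\phi|/2)\ge\tfrac13\tan|\phi|\ge\tfrac13A\sqrt\sigma\ge\tfrac14A\sqrt{|\mu|}.$$
So $\operatorname{Re}s\ge0$ for every value of $\phi$. It follows that $(L-\mu I)^{-1}=F(s)G(s)$ has norm at most $2k_0R$.

Suppose instead that $|\mu|>\mu_0$. Then either $\sigma\ge5$ or $\sigma\le(|\mu|/A)^{2/3}\le|\mu|^2/8$. Hence $|\mu-2|^2\ge\min\{9,\,4+\mu_0^2/2\}$. Since $\|L-2I\|_\infty\le2$, a Neumann series gives $\|(L-\mu I)^{-1}\|_\infty\le C$.

It remains to treat $\mu\in\Omega$ with $\sigma\le\rho$. Choose $c_1$ so small that $\rho+A\rho^{3/2}\le\mu_0$ and $A\rho^{3/2}\le1/(4k_0R)$. This can be done independently of $R$, because $R\ge1/(4k_0)$. Then $\mu$ is within $1/(4k_0R)$ of a point of $\partial\Omega$ where the resolvent norm is at most $2k_0R$. Another Neumann series gives $\|(L-\mu I)^{-1}\|\le4k_0R$.

Thus the resolvent exists and satisfies (2) everywhere outside the interior of $\Omega_\rho$. ∎

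*Proof of Proposition 2.* We use Bernstein's inequality in the following form. If $\psi$ is a polynomial of degree $m$ with $|\psi|\le H$ on $[a,b]$, then for $a<\sigma<b$,
$$|\psi(\mu)|\le H\exp\Big(\frac{m|\tau|}{\sqrt{(\sigma-a)(b-\sigma)}}\Big). \tag{20}$$
Indeed, write $\mu=\frac{a+b}2+\frac{b-a}2\cos\vartheta$. The maximum principle gives $|\psi(\mu)|\le He^{m|\operatorname{Im}\vartheta|}$, and $\sinh|\operatorname{Im}\vartheta|\le|\tau|/\sqrt{(\sigma-a)(b-\sigma)}$.

Let $T_m$ be the Chebyshev polynomial of degree $m$, and put
$$\psi(\mu)=\frac{T_m\big(1+(\rho-2\mu)/6\big)}{T_m(1+\rho/6)} .$$
Then $\psi(0)=1$ and $|\psi|\le1$ on $[0,6]$. Since $T_m(1+\rho/6)\ge\frac12(1+\sqrt{\rho/3})^m$, we also have $|\psi|\le2e^{-m\sqrt\rho/4}$ on $[\rho/2,6]$. Applying (20) to these two intervals gives
$$|\psi|\le e^{2mA\sigma}\ \text{ on }\Omega,\qquad|\psi|\le2e^{-m\sqrt\rho/4}e^{2mA\sigma}\ \text{ on }\Omega_\rho .$$

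On $\Omega$ we have $|\mu|^2\le30A^2\sigma$. With $\gamma=1/(30A^2)$, it follows that $|1-\gamma\mu|\le e^{-\gamma\sigma/2}$. Let $p=\lceil4A/\gamma\rceil$ and $m=\lceil k/(p+1)\rceil-1$. Then $P_{k,\rho}(\mu)=\psi(\mu)(1-\gamma\mu)^{mp}$ has degree less than $k$ and satisfies (3) with $c_2=1/(4(p+1))$. ∎

*Proof of Proposition 3.* By (a) and (1), the eigenvalues of $L$ lie in $(0,4]$. Assumption 1 then shows that $G$ is stable, so it suffices to bound $G=G(\jmath\omega)$ for real $\omega$.

We first show that
$$|\chi(\jmath\omega,\lambda)|\ge c\lambda^{3/2}\qquad(0<\lambda\le4). \tag{21}$$
Recall that $|F(\jmath\omega)|\le C(1+|\omega|)$. For $\lambda$ bounded away from zero, (21) follows from Assumption 1 and compactness. For small $\lambda$ we may suppose $|\chi|\le k_0\lambda/2$, which forces $\omega$ to be small. The real part of $\chi$ then gives $\omega^2\ge k_0\lambda/4$, and the imaginary part gives $|\chi|\ge\lambda b_0|\omega|/2$. This proves (21).

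Reversibility gives $G^T=MGM^{-1}$. Also $\|G\|=\|G^T\|$ and $\|M^{-1}w\|_m\le\|w\|$. It is therefore enough to show that $\|MGf\|\le CJ^3$ whenever $\|f\|_m\le1$. Conditions (b) and (c) will be applied to real and imaginary parts separately.

Split $f=f_1+f_2+f_3$ orthogonally, according to the following three groups of eigenvalues.

1. *Eigenvalues $\lambda>K/J^2$.* By (b) and (21),
$$\|MGf_1\|\le CKJ\max\frac{\lambda^{1/2}}{|\chi|}\le CKJ\cdot\frac{J^2}K=CJ^3 .$$

2. *Eigenvalues $\lambda\le K/J^2$ with $|\chi|>k_0\delta/4$.* By (b), $\|MGf_2\|\le CK^{3/2}/\delta\le Cn^{43/16}$. This is $O(J^3)$, because $K\le n^{1/8}$ implies $J\ge8n/\log n$.

3. *The remaining eigenvalues.* If this group is nonempty and $n$ is large, then $\omega$ is small, so $|F(\jmath\omega)|\ge k_0/2$. Any two eigenvalues in the group therefore differ by at most $\delta$. Every real unit vector in the span of their eigenvectors is thus a slow quasi-mode. By (c), (21) and (a),
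$$\|MGf_3\|\le C\|Gf_3\|_m\le CJ^3 .$$

Adding the three bounds completes the proof. ∎

*Proof of Proposition 4.* Say that $b\in\mathcal B$ has level $t$ if $|b|=2t$. For $t\ge1$ we have $m_b=\kappa\,t^{-3/2}e^{-2t/J}$, where $\kappa=(n/2)^{3/2}K$. An edge between levels $l-1$ and $l$ has conductance $\kappa\,l^{-3/2}e^{-2l/J}/26$. Define $X_t,Y_l\ge0$ by
$$X_t^2=t^{1-d}\sum_{|b|=2t}x_b^2,\qquad Y_l^2=l^{1-d}\sum(x_b-x_{b'})^2,$$
where the second sum runs over the edges between levels $l-1$ and $l$.

For $b$ of level $t$, the points $2\lfloor lb/(2t)\rfloor$, $l=0,\dots,t$, form a backbone path from $0$ to $b$ whose $l$-th point has level $l$. A given point of level $l\ge1$ lies on at most $d(2t/l)^{d-1}$ of the paths that end at level $t$. Minkowski's inequality therefore gives $X_t\le C\sum_{l\le t}Y_l$.

Put $\zeta=d-5/2\le1/2$, and let
$$\beta_l=l^\zeta e^{-2l/J},\qquad\alpha_l=\beta_l\,(l^{-2}+J^{-2}).$$
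The left side of (15) is at most $\kappa\sum_t\alpha_tX_t^2$, while $\mathcal E_{\mathcal B}(x)\ge\frac\kappa{26}\sum_l\beta_lY_l^2$. So it suffices to bound the maximum in (10).

For $t\le J$, use $\alpha_l\le Cl^{\zeta-2}$ and $\zeta<1$ to get
$$\sum_{l\ge t}\alpha_l\le Ct^{\zeta-1},\qquad\sum_{l\le t}\beta_l^{-1}\le Ct^{1-\zeta}.$$
For $t>J$,
$$\sum_{l\ge t}\alpha_l\le\frac{2\beta_t}{J^2}\sum_{p\ge0}(1+p/J)^{1/2}e^{-2p/J}\le\frac{C\beta_t}J,\qquad\sum_{l\le t}\beta_l^{-1}\le\frac{CJ}{\beta_t}.$$
In the last sum, the terms with $l\ge t/2$ are bounded by a geometric series. The others total at most $Ct^{1-\zeta}e^{t/J}\le CJ/\beta_t$.

In both ranges the product of the two sums is bounded by an absolute constant. This proves (15). ∎
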